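# Real-time quickest detection in linearly coupled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ sensors observes a Brownian motion until its own unknown change point. It then acquires a mean-reverting drift that is a linear function of all $N$ observations. Zhang, Hadjiliadis, Schäfer and Poor studied the detection of the first change in such systems, measuring delay and false alarms in units of signal energy. We solve the problem asymptotically in ordinary time, without assuming that the drifts are proportional. The answer depends on the cones cut out by the hyperplanes on which the drifts vanish. If Brownian motion has infinite mean exit time from one of these cones, an arbitrarily small worst-case delay is compatible with an infinite mean time to false alarm. Otherwise, the optimal delay at false alarm level $\gamma$ is $\Lambda^{-1}\log\gamma+O(\log\log\gamma)$, where $\Lambda$ is an explicit integral of cone exit exponents. For $N\ge3$ independent sensors, $\Lambda$ is the sum of the two smallest Kullback–Leibler rates. A gated sum of CUSUM statistics attains the optimum, whereas the $N$-CUSUM rule is asymptotically slower by a factor of at least four.

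## 1. Introduction

In a coupled system, the signal that appears at one sensor depends on what the other sensors have recorded. Zhang, Hadjiliadis, Schäfer and Poor [14] considered $N$ such sensors with separate change points and proportional signals. They proved that the minimum of $N$ cumulative sum (CUSUM) rules detects the first change with a delay that is optimal up to an additive constant. Their principal example is a linear state-space model. Following Moustakides [12], they measure both the delay and the time to a false alarm by accumulated signal energy.

In the linear model, energy and time are very different clocks. Before the change the observations are Brownian, so energy grows quadratically in time. After a stabilizing change it grows linearly. We ask how quickly the first change can be detected in ordinary time.

Earlier work suggests the answer $(\log\gamma)/I_1$, where $\gamma$ is the mean time to a false alarm and $I_1$ is the smallest post-change Kullback–Leibler rate. Formulas of this form go back to Lorden [8], and Lai [7] extended them to dependent data under a condition that is uniform over the pre-change history. For several sensors, see [5] for independent Brownian channels, [15] for correlated noise, and [4] for a simultaneous change in an unknown subset. None of these results covers the linear model, in which the signal strength at the change point is unbounded. Dependence can invalidate the usual conclusions. Mei constructed a model in which CUSUM is not asymptotically optimal [9], and mixture models in which a finite delay coexists with an infinite mean time to false alarm [10]; see also [16]. To our knowledge, the optimal real-time delay for the linear model has not been determined.

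We find that it is governed by the hyperplanes on which the individual drifts vanish. Informally, a change is easy to see unless the state is near such a hyperplane. A rule with delay $D$ must raise false alarms at a rate of about $e^{-I_iD}$ near the $i$th hyperplane, which therefore acts as an absorbing wall at distances beyond $e^{I_iD}$. A long run without an alarm requires Brownian motion to remain in a sequence of shrinking cones. Their exit exponents determine the optimal delay.

In §2 we formulate the problem and define these exponents. In §3 we introduce a stopping rule and bound its delay, and in §4 we analyze its false alarms. In §5 we prove the matching bound for all rules and state the main theorems. The lemmas are proved in the appendices. Throughout, $K$ and $c$ are positive constants that may change from line to line but do not depend on $D$ or on the stopping rule. The parameter $D$ is always sufficiently large.

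## 2. Mathematical formulation

We observe $Z=(Z^{(1)},\dots,Z^{(N)})$, where $Z_0=0$ and

$$dZ^{(i)}_t=\mathbf 1_{\{t>\tau_i\}}\alpha_i(t)\,dt+dw^{(i)}_t,\qquad \alpha_i(t)=a_i\cdot Z_t. \tag{2.1}$$

The $w^{(i)}$ are independent standard Brownian motions, and the vectors $a_i=(a_{i1},\dots,a_{iN})$ are known. The change points $\mathbf t=(\tau_1,\dots,\tau_N)\in[0,\infty]^N$ are unknown constants, and $\tilde\tau=\min_i\tau_i$.

**Assumption 1.** $a_{ii}<0$ for every $i$.

The example in [14] is $a_i=-r(1,\dots,1)$ with $r>0$. We require neither proportionality of the $a_i$ nor stability of the matrix $(a_{ij})$.

Let $\{\mathcal B_t\}$ be the filtration of $Z$, let $P_{\mathbf t}$ be its law, and let $P_\infty$ be Wiener measure. Since the drifts grow linearly, these measures are equivalent on each $\mathcal B_t$, with densities given by Girsanov's formula [6, §3.5]. The log-likelihood ratios and CUSUM statistics are

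$$u_i(t)=\int_0^t\alpha_i\,dZ^{(i)}-\frac12\int_0^t\alpha_i^2\,ds,\qquad y_i(t)=u_i(t)-\min_{s\le t}u_i(s).$$

Put $g(y)=e^y-y-1$. As in [12, 14], Itô's formula and $g'(0)=0$ show that

$$g(y_i(t))-\frac12\int_0^t\alpha_i^2\,ds\quad\text{is a local martingale if }\tau_i=\infty. \tag{2.2}$$

We use the extended Lorden criterion of [5],

$$J(T)=\sup_{\mathbf t:\,\tilde\tau<\infty}\operatorname{ess\,sup}E_{\mathbf t}\{(T-\tilde\tau)^+\mid\mathcal B_{\tilde\tau}\}.$$

For a fixed $\theta\in(0,1]$, the problem is to find

$$V_\theta(\gamma)=\inf\{J(T):\|T\|_\theta\ge\gamma\},\qquad \|T\|_\theta=(E_\infty T^\theta)^{1/\theta}, \tag{2.3}$$

where $T$ ranges over stopping rules. The usual constraint is $\theta=1$. Smaller values of $\theta$ give less weight to rare long runs.

If only sensor $i$ has changed, then $d\alpha_i=a_{ii}\alpha_i\,dt+a_i\cdot dw$. Thus $\alpha_i$ is an ergodic Ornstein–Uhlenbeck process, and $u_i(t)/t$ converges almost surely to

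$$I_i=\frac{|a_i|^2}{4|a_{ii}|}.$$

We label the sensors so that $I_1\le\dots\le I_N$. For a nonempty set $S$ of sensors, we write $I_S=\min_{i\in S}I_i$.

We call $H_i=\{z:a_i\cdot z=0\}$ a *wall*, and denote the signed distance to it by $X_i(t)=\alpha_i(t)/|a_i|$. The components of $\mathbb R^N\setminus\bigcup_iH_i$ are *chambers*. For a chamber $C$ and $s\in\mathbb R$, let $C_s$ be the component of

$$\mathbb R^N\setminus\bigcup_{i:\,I_i\le s}H_i$$

that contains $C$. The convex cones $C_s$ decrease from $\mathbb R^N$ to $C$. We fix a point $v=v(C)$ such that the open unit ball around $v$ lies in $C$. Every point of $rv+C_s$ is then at distance at least $r$ from each wall with $I_i\le s$.

For an open convex polyhedral cone $\Gamma\ne\mathbb R^N$, let $\eta_x=\inf\{t\ge0:x+Z_t\notin\Gamma\}$. The moments of such exit times were studied by Burkholder [2]. We use the following result of DeBlassie [3] and Bañuelos and Smits [1]: for each $x\in\Gamma$ there is $c(x)>0$ such that

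$$P_\infty(\eta_x>t)\sim c(x)\,t^{-p(\Gamma)/2},\qquad t\to\infty. \tag{2.4}$$

For $N\ge2$, the exponent $p(\Gamma)$ is the positive root of $p(p+N-2)=\lambda$, where $\lambda$ is the first Dirichlet eigenvalue of $\Gamma\cap\mathbb S^{N-1}$. A half-space has $p=1$, a wedge of angle $\phi$ has $p=\pi/\phi$, and a cone bounded by $k$ mutually orthogonal walls has $p=k$. We set $p(\mathbb R^N)=0$. Shrinking a cone cannot decrease $p$.

The quantities that will appear in the solution are

$$p_*=\min_Cp(C),\qquad \Lambda_\theta=\frac1\theta\max_C\int_0^\infty\big(2\theta-p(C_s)\big)^+\,ds. \tag{2.5}$$

We always have $p_*\ge1$. If $p_*>2\theta$, then $2I_1\le\Lambda_\theta\le2I_N$. If $\theta<1/2$, then $\Lambda_\theta=2I_1$.

We will need three consequences of (2.4).

**Lemma 2.1.** *Let $\Gamma=C_s$, $p=p(\Gamma)$ and $v=v(C)$. Then, for all $x\in\mathbb R^N$,*

*(i) $P_\infty(\eta_x>t)\le K(|x|^2/t)^{p/2}$ for $t>0$;*

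*(ii) $P_\infty(\sup_{t\le\eta_x}|x+Z_t|\ge r)\le K(|x|/r)^p$ for $r>0$;*

*(iii) $P_\infty(\eta_v>t,\ Z_t\in3\sqrt t\,v+C)\ge c\,t^{-p/2}$ for $t\ge1$.*

## 3. The gated CUSUM stopping rule $T_D$

Let $T_D$ be the first time $t$ at which

$$\max_iy_i(t)\ge7I_ND, \tag{3.1}$$

or at which some nonempty set $G$ of sensors satisfies

$$\max_{i\in G}|\alpha_i(t)|\le D\quad\text{and}\quad\sum_{i\in G}y_i(t)\ge DI_G. \tag{3.2}$$

It suffices to test the set $G=\{i:|\alpha_i(t)|\le D\}$. Condition (3.1) is the $N$-CUSUM rule of [14] with a high threshold. Condition (3.2) is Mei's sum of CUSUMs [11], restricted to the sensors near their walls and given a threshold that depends on those sensors.

A later change alters the dynamics of the sensors that have already changed, so it could slow the accumulation of evidence. The next lemma shows that the total rate does not fall below the smallest individual rate. Define

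$$\mathcal E_S(z)=\frac12\sum_{i\in S}(a_i\cdot z)^2,\qquad \mathcal L_S=\frac12\Delta+\sum_{i\in S}(a_i\cdot z)\frac{\partial}{\partial z_i}.$$

**Lemma 3.1.** *There is $\kappa>0$ such that, for every nonempty $S$, some quadratic form $q_S$ satisfies*

$$0\le q_S\le\kappa\mathcal E_S,\qquad|\nabla q_S|^2\le\kappa\mathcal E_S,\qquad\mathcal E_S+\mathcal L_Sq_S\ge I_S.$$

**Proposition 3.2.** *We have $J(T_D)\le D+K\log D$.*

*Proof.* We first replace $q_S$ by a bounded function. Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=(1+D^{-1}e^{x/\kappa})^{-1}$, and put $\varphi_S=\chi(q_S)$. Then $0\le\varphi_S\le\kappa\log(1+D)$ and $\chi''=-\chi'(1-\chi')/\kappa$. Lemma 3.1 gives

$$\mathcal E_S+\mathcal L_S\varphi_S\ \ge\ I_S+(1-\chi'(q_S))\big(\tfrac12\mathcal E_S-I_S\big)\ \ge\ (1-K/D)I_S. \tag{3.3}$$

The last inequality holds because $\mathcal E_S<2I_S$ implies $1-\chi'(q_S)\le e^{2I_S}/D$.

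Fix $\mathbf t$ with $\tilde\tau<\infty$. Write $T=T_D$, $S(t)=\{i:\tau_i\le t\}$ and $\mathcal E(t)=\mathcal E_{S(t)}(Z_t)$. Let $\sigma\ge\tilde\tau$ be a stopping time. We work on $\{\sigma<T\}$ and write $E^\sigma$ for $E_{\mathbf t}\{\,\cdot\mid\mathcal B_\sigma\}$. Set

$$U(t)=\sum_i\int_\sigma^t\mathbf 1_{\{i\in S(s)\}}\,du_i(s),\qquad t\ge\sigma.$$

Then $dU=\mathcal E\,dt+dM$, where $M$ is a local martingale with $d\langle M\rangle=2\mathcal E\,dt$. Moreover, $U(t)\le\sum_{i\in S(t)}y_i(t)$, and this sum is at most $7NI_ND$ up to time $T$. Localization yields

$$E^\sigma\int_\sigma^T\mathcal E\,dt\le KD. \tag{3.4}$$

Also, $e^{-U}$ is a positive local martingale, so the maximal inequality gives $E^\sigma\sup_tU(t)^-\le1$.

Let $\rho=T\wedge\inf\{t\ge\sigma:U(t)\ge DI_{S(t)}\}$. The step function $\mu(t)=1/I_{S(t)}$ is nondecreasing and at most $1/I_1$. For $\sigma<t\le\rho$,

$$\int_\sigma^t\mu\,dU=\mu(t-)U(t)-\int_{(\sigma,t)}U\,d\mu\le D+I_1^{-1}\sup_sU(s)^-.$$

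Hence $E^\sigma\int_\sigma^\rho\mu\mathcal E\,dt\le D+1/I_1$. Now apply Itô's formula to $\varphi_S(Z)/I_S$ on each of the at most $N$ intervals on which $S(t)$ is constant. By (3.3) and localization,

$$(1-K/D)\,E^\sigma(\rho-\sigma)\le D+I_1^{-1}\big(1+N\kappa\log(1+D)\big). \tag{3.5}$$

If $\rho=T$, put $\sigma'=T$. If $\rho<T$, then $G=S(\rho)$ satisfies the second condition in (3.2) at time $\rho$, so it must violate the first. Choose $i\in S(\rho)$ with $|\alpha_i(\rho)|>D$, and put

$$\sigma'=T\wedge\inf\{t\ge\rho:|\alpha_i(t)|=D/2\}.$$

On $[\rho,\sigma']$ we have $\mathcal E\ge D^2/8$. Thus (3.4), applied at $\rho$, gives $E^\rho(\sigma'-\rho)\le K/D$. On the same interval, the drift $\sum_{j\in S(t)}a_{ij}\alpha_j$ of $\alpha_i$ is at most $K\sqrt{\mathcal E}\le K\mathcal E/D$ in absolute value. It follows that $E^\rho|\alpha_i(\sigma')-\alpha_i(\rho)|\le K$. By Markov's inequality, $\sigma'<T$ has conditional probability at most $K/D$.

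Combining this with (3.5), we obtain

$$E^\sigma(\sigma'-\sigma)\le D+K\log D,\qquad P_{\mathbf t}(\sigma'<T\mid\mathcal B_\sigma)\le K/D.$$

Start with $\sigma=\tilde\tau$ and repeat the construction from $\sigma'$. The conditional expected delay is at most $(D+K\log D)\sum_{k\ge0}(K/D)^k$, uniformly in $\mathbf t$. ∎

## 4. Asymptotic analysis

In this section we bound the time to a false alarm from below. The first step locates each false alarm in a short time window spent near a wall. Put $L=D^2$ and $W_j=[jL,(j+2)L]$ for $j\ge0$.

**Lemma 4.1.** *There are events $F_{j,G}\in\mathcal B_{(j+2)L}$, indexed by $j\ge0$ and nonempty $G$, and an event $\mathcal N$ with $P_\infty(\mathcal N)\le Ke^{-3I_ND}$, such that the following hold.*

*(i) $P_\infty(F_{j,G}\mid\mathcal B_{jL})\le KD^{6N}e^{-DI_G}\,\mathbf 1\{\max_{i\in G}|X_i(jL)|\le2L\}$.*

*(ii) On $\{T_D\le e^{2I_ND}\}\setminus\mathcal N$ there are $j$ and $G$ such that $T_D\in W_j$, the event $F_{j,G}$ occurs, and $|X_i|\le3L$ throughout $W_j$ for all $i\in G$.*

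**Proposition 4.2.** *If $p_*>2\theta$, then*

$$\|T_D\|_\theta\ge D^{-K}e^{\Lambda_\theta D}. \tag{4.1}$$

*For every system satisfying Assumption 1,*

$$P_\infty\big(T_D\le\tfrac12D^{-12N-6}e^{2I_1D}\big)\le K/D. \tag{4.2}$$

*Proof.* Let $C$ attain the maximum in (2.5). Let $s_1<\dots<s_n$ be the distinct values of the $I_i$, up to and including the first one with $p(C_{s_n})\ge2\theta$. Put $\Gamma_0=\mathbb R^N$, $r_0=1$, $t_0=0$, and

$$\Gamma_m=C_{s_m},\qquad r_m=D^{-6N-3}e^{s_mD},\qquad t_m=r_m^2\qquad(1\le m\le n).$$

For $m<n$ we have $p_m:=p(\Gamma_m)<2\theta\le2$.

Fix $0\le m<n$. Write $\ell=t_{m+1}-t_m$ and $x(s)=r_mv+Z_{t_m+s}-Z_{t_m}$. Let $A_m$ be the event that

$$x(s)\in\Gamma_m\ \text{ and }\ |x(s)-r_mv|\le D\sqrt{1+s}\quad(0\le s\le\ell),\qquad x(\ell)-r_mv\in2r_{m+1}v+C.$$

This event is independent of $\mathcal B_{t_m}$. The bound on $|x(s)-r_mv|$ fails with probability at most $Kt_{m+1}e^{-cD^2}$. Since $3\sqrt\ell\ge2r_{m+1}$, Lemma 2.1(iii) and scaling give

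$$P_\infty(A_m)\ge c(r_m/r_{m+1})^{p_m}. \tag{4.3}$$

Let $F^*_m$ be the union of the events $F_{j,G}$ with $W_j\subset[t_m,t_{m+1}]$ and $I_G\ge s_{m+1}$. Fix one of them, choose $i\in G$, and set $s=jL-t_m$. The event $A_m\cap F_{j,G}$ requires the following four events in succession. In each case we bound the conditional probability given the earlier path.

1. The process $x$ stays in $\Gamma_m$ on $[0,s/2]$. By Lemma 2.1(i), the bound is $K\big(r_m/(r_m+\sqrt s)\big)^{p_m}$.
2. We have $|X_i(jL)|\le2L$. The Gaussian increment over the remaining time $s/2$ gives the bound $KL/\sqrt{L+s}$.
3. The event $F_{j,G}$ occurs. By Lemma 4.1(i), the bound is $KD^{6N}e^{-s_{m+1}D}$.
4. After time $s+2L$, the process $x$ attains norm at least $r_{m+1}$ without leaving $\Gamma_m$. For $m\ge1$, the event $A_m$ forces $|x(s+2L)|\le KD(r_m+\sqrt s)$. By Lemma 2.1(ii), the bound is $K\big(D(r_m+\sqrt s)/r_{m+1}\big)^{p_m}$.

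For $m=0$, the first and fourth bounds are trivial because $p_0=0$. The possible values of $s$ are spaced $L$ apart in $[0,t_{m+1}]$, so $\sum_jL/\sqrt{L+s}\le Kr_{m+1}$. Multiplying the four bounds and summing over $j$ and $G$, we find

$$P_\infty(A_m\cap F^*_m\mid\mathcal B_{t_m})\le KD^{6N+2}r_{m+1}e^{-s_{m+1}D}\Big(\frac{r_m}{r_{m+1}}\Big)^{p_m}=\frac KD\Big(\frac{r_m}{r_{m+1}}\Big)^{p_m}.$$

Each event $A_m\setminus F_m^*$ belongs to $\mathcal B_{t_{m+1}}$. By (4.3), their intersection $A=\bigcap_{m<n}(A_m\setminus F^*_m)$ therefore satisfies

$$P_\infty(A)\ge c\exp\Big(-D\sum_{m=1}^{n-1}p_m(s_{m+1}-s_m)\Big)\ge ce^{-2I_ND}. \tag{4.4}$$

In particular, $P_\infty(\mathcal N)\le\frac12P_\infty(A)$.

We claim that $T_D>t_n$ on $A\setminus\mathcal N$. On $A$, induction gives $Z_{t_m}\in2r_mv+C$ for $1\le m\le n$. Consequently, $Z_t\in r_mv+\Gamma_m$ on $[t_m,t_{m+1}]$ for $1\le m<n$. Suppose that $T_D\le t_n$, and take $j$ and $G$ from Lemma 4.1(ii). Since $3L<r_1$, the window $W_j$ contains none of $t_1,\dots,t_n$. It thus lies in $[t_m,t_{m+1}]$ for some $m<n$. If $m\ge1$, the walls with $I_i\le s_m$ are at distance at least $r_m$ during this interval, so $I_G\ge s_{m+1}$. For $m=0$ that inequality is automatic. Hence $F^*_m$ occurs, which contradicts the definition of $A$.

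By the claim and (4.4),

$$E_\infty T_D^\theta\ge\tfrac12t_n^\theta P_\infty(A)\ge D^{-K}\exp\Big(D\Big[2\theta s_1+\sum_{m=1}^{n-1}(2\theta-p_m)(s_{m+1}-s_m)\Big]\Big).$$

The expression in square brackets equals $\theta\Lambda_\theta$, which proves (4.1).

Finally, the second and third bounds alone give $P_\infty(F^*_0)\le K/D$, with no condition on $p_*$. Since $\{T_D\le t_1/2\}\subset F^*_0\cup\mathcal N$, we obtain (4.2). ∎

## 5. Asymptotic optimality of the gated CUSUM rule

We now show that no rule does substantially better than $T_D$. The delay constraint enters only through the following lemma, which limits how far the observations can travel from a wall without an alarm. Put $R_i=D^2e^{I_iD}$.

**Lemma 5.1.** *Suppose that $J(T)\le D$. Let $\sigma$ be a finite stopping time, let $r>0$, and set $\zeta=\inf\{t\ge\sigma:|Z_t-Z_\sigma|=r\}$. Then, for every $i$,*

$$P_\infty(T\ge\zeta\mid\mathcal B_\sigma)\le K\,\frac{|X_i(\sigma)|+R_i}{r}.$$

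A path can still cross a wall without an alarm and move to a more favorable cone. The next proof shows that such crossings are too unlikely to improve the exponent.

**Proposition 5.2.** *If $p_*>2\theta$ and $J(T)\le D$, then $\|T\|_\theta\le D^Ke^{\Lambda_\theta D}$.*

*Proof.* We work under $P_\infty$. For $m\ge0$, let $\sigma_m=\inf\{t:|Z_t|=2^m\}$, and call $[\sigma_m,\sigma_{m+1}]$ *stage $m$*. Call $H_i$ *active at $m$* if $R_i\le2^m$, or equivalently if

$$I_i\le b_m:=(m\log2-2\log D)/D.$$

Fix $n\ge1$. Almost surely $Z_{\sigma_n}$ lies in some chamber $C$. Let $l_i$ be the last of the stages $0,\dots,n-1$ in which $Z$ meets $H_i$, with $l_i=-1$ if there is none. There are at most $2^N(n+1)^N$ possible records $(C,l_1,\dots,l_N)$.

Fix a record and put $p_m=p(C_{b_m})$. We bound the probability that this record occurs and $T\ge\sigma_{n+1}$. Starting from $m=0$, take the following steps until $m\ge n$. The sequence of steps depends only on the record.

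(a) Suppose that every wall active at $m$ has $l_i<m$. Let $m'$ be the next index at which a new wall becomes active, or $n$ if there is no such index before $n$. The path avoids the walls active at $m$ throughout $[\sigma_m,\sigma_n]$ and ends in $C$. It therefore stays in $C_{b_m}$ on $[\sigma_m,\sigma_{m'}]$. By Lemma 2.1(ii), this has conditional probability at most $K2^{-p_m(m'-m)}$ given $\mathcal B_{\sigma_m}$. Continue from $m'$.

(b) Otherwise, choose an active wall $H_i$ with $l:=l_i\ge m$, and put $m'=l+2\le n+1$. The path must meet $H_i$ in stage $l$ and satisfy $T\ge\sigma_{l+2}$. Lemma 5.1 at $\sigma_m$ gives
$$P_\infty(T\ge\sigma_l\mid\mathcal B_{\sigma_m})\le K2^{m-l},$$
the case $l=m$ being trivial. After its first visit to $H_i$ in stage $l$, the path must move a distance $2^{l+1}$ by time $T$. By the same lemma, this has conditional probability at most $KR_i2^{-l}\le K2^{m-l}$. The product of these bounds is at most $K2^{-2(m'-m)}$. Continue from $m'$.

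The event required in each step belongs to $\mathcal B_{\sigma_{m'}}$, so the bounds multiply. There are at most $N+1$ steps of type (a), and each wall is used in at most one step of type (b). The probability in question is therefore at most

$$K\,2^{-\sum_{m<n}\min(p_m,2)}.$$

Set $\pi_n=2^{2\theta n}P_\infty(T\ge\sigma_{n+1})$ and $f_C(s)=(2\theta-p(C_s))^+$. Since $\theta\le1$, we have $2\theta-\min(p_m,2)\le f_C(b_m)$. Since $f_C$ is nonincreasing and at most $2$,

$$(\log2)\sum_{m\ge0}f_C(b_m)\le2\log2+D\int_{b_0}^\infty f_C(s)\,ds\le2\log2+4\log D+\theta\Lambda_\theta D.$$

Summing over the records gives

$$\pi_n\le K(n+1)^ND^4e^{\theta\Lambda_\theta D}. \tag{5.1}$$

It remains to control large $n$. Let $n_0$ be the least integer with $2^{n_0}\ge DR_N$, so that $n_0\le KD$. Let $n\ge n_0$ and $k\ge2$. After $\sigma_{n+1}$, the event $T\ge\sigma_{n+k+1}$ requires one of two things. Either $Z$ reaches radius $2^{n+k}$ without meeting a wall, or it meets a wall by time $\sigma_{n+k}$ and then moves a distance $2^{n+k}$ by time $T$. Lemmas 2.1(ii) and 5.1 give

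$$\pi_{n+k}\le2^{2\theta k}\big(K2^{-kp_*}+K/D\big)\pi_n,$$

with $K$ independent of $k$. As $p_*>2\theta$, we can fix $k$ so that $\pi_{n+k}\le\pi_n/2$ for all large $D$. Together with (5.1), this yields $\sum_{n\ge1}\pi_n\le D^Ke^{\theta\Lambda_\theta D}$. By the Burkholder–Davis–Gundy inequality,

$$E_\infty T^\theta\le KE_\infty\sup_{t\le T}|Z_t|^{2\theta}\le K\Big(1+\sum_{n\ge1}\pi_n\Big)\le D^Ke^{\theta\Lambda_\theta D}.\qquad∎$$

We distinguish two cases according to the value of $p_*$.

### 5.1. All chambers narrow

**Theorem 5.3.** *If $p_*>2\theta$, then, as $\gamma\to\infty$,*

$$V_\theta(\gamma)=\frac{\log\gamma}{\Lambda_\theta}+O(\log\log\gamma).$$

*For a sufficiently large constant $K_0$, this delay is attained by $T_D$ with $D=\Lambda_\theta^{-1}\log\gamma+K_0\log\log\gamma$.*

*Proof.* With this $D$, the rule $T_D$ satisfies the constraint by (4.1), and Proposition 3.2 bounds its delay. Conversely, suppose that $J(T)\le\Lambda_\theta^{-1}\log\gamma-K_0\log\log\gamma$. If $K_0$ and $\gamma$ are large, Proposition 5.2 gives $\|T\|_\theta<\gamma$. ∎

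**Remark 1.** For independent sensors, $\alpha_i=-k_iZ^{(i)}$ with $0<k_1\le\dots\le k_N$, we have $I_i=k_i/4$. The chambers are orthants, so $p_*=N$. For $N\ge3$ we get $\Lambda_1=2I_1+(I_2-I_1)$, and hence

$$V_1(\gamma)=\frac{\log\gamma}{I_1+I_2}+O(\log\log\gamma).$$

**Remark 2.** Consider three sensors in a ring, with $\alpha_i=k_i(Z^{(i+1)}-Z^{(i)})$, indices modulo $3$, and $0<k_1\le k_2\le k_3$. Then $I_i=k_i/2$. The chambers are wedges of angle $\pi/3$, so $p_*=3$. The widest wedge bounded by two walls has angle $2\pi/3$ and exponent $3/2$. Therefore

$$V_1(\gamma)=\frac{\log\gamma}{I_1+\frac12(I_2+I_3)}+O(\log\log\gamma).$$

Here even the strongest sensor affects the leading term of the worst-case delay.

The excess of $\Lambda_\theta$ over $2I_1$ comes from rare long runs. A constraint on a quantile of the false alarm time removes this excess, but the factor $2$ remains.

**Corollary 5.4.** *For every system satisfying Assumption 1 and every fixed $\beta\in(0,1)$,*

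$$\inf\{J(T):P_\infty(T>\gamma)\ge\beta\}=\frac{\log\gamma}{2I_1}+O(\log\log\gamma).$$

*Proof.* The upper bound follows from (4.2) and Proposition 3.2. The constraint implies $\|T\|_{1/4}\ge\beta^4\gamma$, so Theorem 5.3 with $\theta=1/4$ gives the lower bound. ∎

### 5.2. A wide chamber

**Theorem 5.5.** *If $p_*\le2\theta$, then for every $\epsilon>0$ there is a stopping rule with $J(T)\le3\epsilon$ and $\|T\|_\theta=\infty$. In particular, $V_\theta(\gamma)=0$ for all $\gamma$.*

*Proof.* Constants in this proof may depend on $\epsilon$. Choose a chamber $C$ with $p=p(C)\le2\theta$, let $\eta_v$ refer to $C$, and write $\Delta_nZ=Z_{(n+1)\epsilon}-Z_{n\epsilon}$. For $M\ge1$ and $n\ge0$, define

$$\mathcal N_n=\{|\Delta_nZ|>M(n+1)^{1/8}\}\cup\{|Z_{(n+1)\epsilon}|>M(n+1)^{5/8}\}.$$

For $n<k$,

$$\begin{aligned}P_\infty(\eta_v>k\epsilon,\ \mathcal N_n)&\le Kk^{-p/2}E_\infty\big\{(|v+Z_{(n+1)\epsilon}|+\sqrt{n+1})^p\,\mathbf 1_{\mathcal N_n}\big\}\\&\le Kk^{-p/2}(n+1)^{p/2}e^{-cM^2(n+1)^{1/4}}.\end{aligned}$$

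The first inequality follows from the Markov property and Lemma 2.1(i) if $n+1\le k/2$, and is trivial otherwise. The second follows from the Cauchy–Schwarz inequality and Gaussian tail bounds. By (2.4), we may therefore fix $M$ so that the events $\Omega_k=\{\eta_v>k\epsilon\}\setminus\bigcup_{n<k}\mathcal N_n$ satisfy

$$P_\infty(\Omega_k)\ge ck^{-p/2},\qquad k\ge1. \tag{5.2}$$

Let $a=\min_i|a_i|$ and $b_n=(n+n_0)^{1/4}$. Choose $n_0$ so large that $M(n+1)^{1/8}+|v|<\epsilon ab_n$ for all $n\ge1$. Let $T=(n+1)\epsilon$ for the first $n\ge1$ such that

$$Z_t\notin b_nv+C\ \text{ for some }t\in[n\epsilon,(n+1)\epsilon],\qquad\text{or}\qquad|\Delta_nZ|\ge\epsilon ab_n. \tag{5.3}$$

Suppose that sensor $i$ has changed by time $n\epsilon$, where $n\ge1$. On $b_nv+C$ its drift has a fixed sign and magnitude at least $ab_n$. If $\Delta_nw^{(i)}$ has that sign, one of the conditions in (5.3) holds. This happens with probability $1/2$, independently of the past. Hence $J(T)\le\epsilon+2\epsilon$.

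To bound the false alarms, let $\psi$ be piecewise linear with $\psi(0)=0$ and $\psi(n\epsilon)=b_n+1$ for $n\ge1$. Adding $\psi v$ to a path in $\Omega_k$ produces a path on which $T>k\epsilon$. Let $d_n$ be the slope of $\psi$ on $[n\epsilon,(n+1)\epsilon]$. The Cameron–Martin theorem gives

$$P_\infty(T>k\epsilon)\ge E_\infty\Big\{\mathbf 1_{\Omega_k}\exp\Big(-\sum_{n<k}d_n\,v\cdot\Delta_nZ-\frac{\epsilon|v|^2}2\sum_{n<k}d_n^2\Big)\Big\}.$$

We have $d_n=O(n^{-3/4})$ and $d_{n-1}-d_n=O(n^{-7/4})$. On $\Omega_k$ we also have $|Z_{n\epsilon}|\le Mn^{5/8}$ for $n\le k$. Summation by parts shows that the exponent is bounded on $\Omega_k$, uniformly in $k$. By (5.2), $P_\infty(T>k\epsilon)\ge ck^{-p/2}$. Since $p\le2\theta$, it follows that $E_\infty T^\theta=\infty$. ∎

**Remark 3.** If there are at most two distinct walls, then $p_*\le2$. Thus $V_1\equiv0$ whenever $N\le2$, and also whenever the drifts are proportional, as in [14]. For these systems, the informative real-time formulations include those with $\theta<1/2$ and that of Corollary 5.4.

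### 5.3. Comparison with the $N$-CUSUM rule

Let $T_\hbar=\inf\{t:y_i(t)\ge h_i\text{ for some }i\}$ be the rule studied in [14].

**Proposition 5.6.** *For any choice of thresholds with $\|T_\hbar\|_\theta\ge\gamma$,*

$$J(T_\hbar)\ge(2-o(1))\frac{\log\gamma}{I_1}.$$

*If $a_i=-r(1,\dots,1)$ for all $i$, the factor $2$ can be replaced by $2N$.*

*Proof.* For $\sigma=T_\hbar\wedge t$, the Burkholder–Davis–Gundy and Doob inequalities, together with (2.2), give

$$E_\infty\sigma^2\le KE_\infty X_i(\sigma)^4=6KE_\infty\int_0^\sigma X_i^2\,ds\le Ke^{h_i}.$$

Let $t\to\infty$. Since $\gamma^2\le E_\infty T_\hbar^2$, every threshold is at least $2\log\gamma-K$.

Suppose that only sensor $1$ changes, at time $0$. Then $t^{-1}\max_{s\le t}y_1(s)\to I_1$ almost surely. The state $Z$ is a linear function of $\alpha_1,w^{(2)},\dots,w^{(N)}$, so $E_{\mathbf t}|Z_t|^2\le Kt$. By (2.2), for $j\ne1$ the statistic $y_j$ reaches $h_j$ by time $t$ with probability at most $Kt^2/g(h_j)$. This tends to zero when $t=O(\log\gamma)$, which proves the first assertion.

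In the special case, $I_1=Nr/4$. If all sensors change at time $0$, their common drift is an Ornstein–Uhlenbeck process with stationary variance $r/2$. Hence $t^{-1}\max_{s\le t}y_i(s)\to r/4=I_1/N$ for every $i$. ∎

Since $\Lambda_\theta\ge2I_1$, the $N$-CUSUM rule is asymptotically at least four times slower than the optimum in Theorem 5.3. In the example of [14], with $\theta<1/2$, the factor is at least $4N$.

## 6. Conclusion

Theorems 5.3 and 5.5 determine the optimal real-time delay, up to $O(\log\log\gamma)$, for every linear coupling with negative diagonal. Under the usual constraint on the mean time to false alarm, the problem is nontrivial exactly when Brownian motion leaves every chamber in finite mean time. Its leading constant then depends on the geometry of the walls as well as on the Kullback–Leibler rates. The optimality of the $N$-CUSUM rule in the energy clock [14] does not carry over to ordinary time. We have not determined the coefficient of $\log\log\gamma$, nor the optimal delay when some $a_{ii}\ge0$ or when $\theta>1$.

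## Appendix

### Proof of Lemma 2.1

For $\Gamma=\mathbb R^N$, parts (i) and (ii) are trivial and (iii) follows by scaling. Assume that $\Gamma\ne\mathbb R^N$ and $x\ne0$.

We have $|x|v-x\in\overline\Gamma$ and $\Gamma+\overline\Gamma\subset\Gamma$. Hence $\eta_x\le\eta_{|x|v}$, and the latter has the law of $|x|^2\eta_v$. Part (i) follows from (2.4).

For (ii), we may assume that $r\ge2|x|$. By the Burkholder–Davis–Gundy inequality and (i), the probability is at most

$$P_\infty(\eta_x>r^2)+Kr^{-2p}E_\infty(\eta_x\wedge r^2)^p\le K(|x|/r)^p+Kr^{-2p}|x|^p\int_0^{r^2}t^{p/2-1}\,dt\le K(|x|/r)^p.$$

For (iii), let $A=\{\eta_v>t,\ |Z_t|<M\sqrt t\}$. By (2.4) and (ii), there is a fixed $M$ such that $P_\infty(A)\ge ct^{-p/2}$ for $t\ge1$. Adding the function $s\mapsto(M+3)vs/\sqrt t$ to a path in $A$ gives a path in the event of (iii). The Cameron–Martin factor for this shift is

$$\exp\big(-(M+3)v\cdot Z_t/\sqrt t-(M+3)^2|v|^2/2\big),$$

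which is bounded below on $A$ by a positive constant. ∎

### Proof of Lemma 3.1

Let $F$ be the span of $\{a_i:i\in S\}$, let $\Pi$ be the orthogonal projection onto $F$, and write $\xi=\Pi z$. With $\mathbf e_i$ denoting the coordinate vectors, define operators on $F$ by

$$B\xi=\sum_{i\in S}(a_i\cdot\xi)\,\Pi\mathbf e_i,\qquad\Sigma=\sum_{i\in S}a_ia_i^\top.$$

Then $\mathcal E_S(z)=\frac12\xi^\top\Sigma\xi$, $\operatorname{tr}B=\sum_{i\in S}a_{ii}$ and $\operatorname{tr}\Sigma=\sum_{i\in S}|a_i|^2$. As $\Sigma$ is positive definite on $F$, any nonnegative quadratic form $q=\xi^\top Q\xi$ satisfies the first two inequalities of the lemma for some $\kappa$. For such a form, with $Q$ symmetric,

$$\mathcal L_Sq=\operatorname{tr}Q+\xi^\top(QB+B^\top Q)\xi.$$

Suppose first that $B^\top$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, and let $b$ be a corresponding complex unit eigenvector. Then $q=I_S|b^\top\xi|^2$ satisfies $\mathcal L_Sq=I_S+2(\operatorname{Re}\lambda)q\ge I_S$.

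Otherwise, $Q=\frac12\int_0^\infty e^{tB^\top}\Sigma e^{tB}\,dt$ is positive definite and solves $QB+B^\top Q=-\Sigma/2$. Thus $\mathcal E_S+\mathcal L_Sq=\operatorname{tr}Q$. Multiply the equation for $Q$ by $Q^{-1}$ and take traces. Every eigenvalue of $Q^{-1}$ is at least $1/\operatorname{tr}Q$, so

$$4\sum_{i\in S}|a_{ii}|=\operatorname{tr}(Q^{-1}\Sigma)\ge\frac{\operatorname{tr}\Sigma}{\operatorname{tr}Q}=\frac{4\sum_{i\in S}|a_{ii}|I_i}{\operatorname{tr}Q}.$$

Hence $\operatorname{tr}Q\ge I_S$. ∎

### Proof of Lemma 4.1

For $t\ge jL$, let $y_i^j(t)=u_i(t)-\min_{jL\le s\le t}u_i(s)$ be the CUSUM statistic restarted at $jL$. Put $\zeta_j=\inf\{t\ge jL:|Z_t-Z_{jL}|=L\}$. Define $F_{j,G}$ as the event that $\max_{i\in G}|X_i(jL)|\le2L$ and that $\sum_{i\in G}y_i^j(t)\ge DI_G$ for some $t\in W_j$ with $t\le\zeta_j$.

Suppose that $\max_{i\in G}|X_i(jL)|\le2L$. From time $jL$ until $\zeta_j$, each $i\in G$ has $\frac12\alpha_i^2\le b:=\frac92L^2\max_k|a_k|^2$. By the computation behind (2.2), the processes

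$$1+g(y_i^j(t))+b\,((j+2)L-t),\qquad i\in G,$$

stopped at $\zeta_j$, are positive supermartingales on $W_j$. Their martingale parts are orthogonal, so their product is also a positive supermartingale. Its initial value is at most $(1+2bL)^N\le KD^{6N}$. Since $1+g(y)\ge e^y/2$, the maximal inequality proves (i).

Put $t^*=e^{2I_ND}$. Let $\mathcal N$ be the event that at least one of the following occurs:

1. some $y_i$ reaches $7I_ND$ by time $t^*$;
2. $\zeta_j\le(j+2)L$ for some $j\le t^*$;
3. $u_i((j+1)L)-u_i(jL)\ge-7I_ND$ for some $i$ and some $j\le t^*$.

By (2.2), the first event has probability at most $K(t^*)^2/g(7I_ND)\le Ke^{-3I_ND}$. The second has probability at most $Kt^*e^{-cL}$.

For the third, we use the following consequence of the Cameron–Martin formula [13, Ch. XI, §1]. A standard Brownian motion $X$ with any starting point satisfies

$$E\exp\Big(-\frac{\lambda^2}2\int_0^LX^2\,ds\Big)\le(\cosh\lambda L)^{-1/2}.$$

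Write the increment of $u_i$ over $[jL,(j+1)L]$ as $M-\frac12\langle M\rangle$. By the Cauchy–Schwarz inequality,

$$E_\infty e^{(M-\langle M\rangle/2)/4}\le\big(E_\infty e^{M/2-\langle M\rangle/8}\big)^{1/2}\big(E_\infty e^{-\langle M\rangle/8}\big)^{1/2}\le\big(\cosh(|a_i|L/2)\big)^{-1/4}.$$

The third event therefore has probability at most $Kt^*e^{7I_ND/4-cL}$. Since $L=D^2$, we conclude that $P_\infty(\mathcal N)\le Ke^{-3I_ND}$.

Now suppose that $T_D=t\le t^*$ and that $\mathcal N$ does not occur. Then (3.2) holds at $t$ for some $G$. Take $j=0$ if $t\le2L$, and otherwise choose $j$ with $(j+1)L<t\le(j+2)L$. In the latter case, each $y_i$ has a zero in $[jL,(j+1)L]$, since otherwise

$$y_i((j+1)L)=y_i(jL)+u_i((j+1)L)-u_i(jL)<0.$$

In both cases, therefore, $y_i(t)=y_i^j(t)$. For $i\in G$ we have $|X_i(t)|\le D/|a_i|\le L$. Since $\zeta_j>(j+2)L$, it follows that $|X_i(jL)|\le2L$ and that $|X_i|\le3L$ on $W_j$. Thus $F_{j,G}$ occurs, and (ii) holds. ∎

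### Proof of Lemma 5.1

We begin with a standard change-of-measure argument; compare [7]. Fix a deterministic $t$, and let $P'$ be the law under which sensor $i$ alone changes, at time $t$. Work on $\{T>t,\ |X_i(t)|\le1\}$ and put $\rho=T\wedge(t+D^2)$. Itô's formula for $\alpha_i^2$ gives

$$2|a_{ii}|\,E'\Big\{\int_t^\rho\alpha_i^2\,ds\,\Big|\,\mathcal B_t\Big\}\le\alpha_i(t)^2+|a_i|^2E'\{\rho-t\mid\mathcal B_t\}\le|a_i|^2(1+D).$$

The conditional Kullback–Leibler divergence of $P'$ from $P_\infty$ on $\mathcal B_\rho$ is thus at most $I_i(D+1)$.

Let $\pi'$ and $\pi$ be the conditional probabilities of $\{T\le t+D^2\}$ given $\mathcal B_t$ under $P'$ and $P_\infty$, respectively. Markov's inequality gives $\pi'\ge1-1/D$. The data processing inequality gives $\pi'\log(1/\pi)-\log2\le I_i(D+1)$. Hence $\pi\ge ce^{-I_iD}$.

For $A\in\mathcal B_\sigma$ we have $A\cap\{\sigma\le t\}\in\mathcal B_t$. Therefore

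$$\begin{aligned}\int_0^\infty P_\infty(A,\ \sigma\le t<T,\ |X_i(t)|\le1)\,dt&\le Ke^{I_iD}\int_0^\infty P_\infty(A,\ t<T\le t+D^2)\,dt\\&\le KR_iP_\infty(A).\end{aligned}$$

Writing $E^\sigma$ for $E_\infty\{\,\cdot\mid\mathcal B_\sigma\}$ and $\nu=(T\vee\sigma)\wedge\zeta$, we obtain

$$E^\sigma\int_\sigma^\nu\mathbf 1_{\{|X_i(t)|\le1\}}\,dt\le KR_i.$$

Apply Itô's formula to the function equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Together with the last bound, this gives $E^\sigma|X_i(\nu)|\le|X_i(\sigma)|+KR_i$. Finally, optional stopping and $|Z_\nu-Z_\sigma|\le r$ yield

$$\begin{aligned}r^2P_\infty(T\ge\zeta\mid\mathcal B_\sigma)&\le E^\sigma|Z_\nu-Z_\sigma|^2=NE^\sigma\big(X_i(\nu)-X_i(\sigma)\big)^2\\&\le Nr\,E^\sigma|X_i(\nu)-X_i(\sigma)|\le Kr\big(|X_i(\sigma)|+R_i\big).\qquad∎\end{aligned}$$
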